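# On the Complexity of Proximal Gradient Methods Without a Bregman Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a normed space, the accelerated methods unified by Tseng attain error $O(1/N^2)$ for convex minimization and $O(1/N)$ for convex-concave problems by using a strongly convex Bregman function. We show that the norm cannot take the place of this function. We consider methods that use the norm only through squared-norm proximal steps and subgradients. They either form linear combinations of the answers, or are deterministic and have no other knowledge of the norm. The dimension may grow linearly with the number $N$ of oracle calls, and gradients are Lipschitz continuous on the whole space. Over all norms within a factor $K>1$ of some Euclidean norm, the optimal errors have exact orders $N^{-1-\nu}$ and $N^{-\nu}$, where $\nu=\frac2\pi\arcsin\frac1K<1$. Over all norms that admit a Bregman function with regularity constant $K$, the gain $\nu$ is replaced by one lying between two absolute multiples of $1/K^2$. The lower bounds hold for quadratic and bilinear problems, and the upper bounds are attained by new explicit methods.

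**Key words.** Convex-concave optimization, proximal gradient, Bregman function, duality map, monotone basis, lower complexity bound.

## 1 Introduction

Let $\mathcal E$ be a finite-dimensional real space with norm $\|\cdot\|$, dual space $\mathcal E^*$, and dual norm $\|\cdot\|_*$. Let $P$ be proper, lower semicontinuous and convex, with $0\in\operatorname{dom}P$. Our first problem is

$$\min_x\ f^P(x):=f(x)+P(x).\tag{1}$$

Here $f$ is convex, $\nabla f:\mathcal E\to\mathcal E^*$ is $L$-Lipschitz, and some minimizer has norm at most $R$. The error of a point $y$ is $f^P(y)-\min f^P$.

Our second problem is the variational inequality

$$0\in F(x)+\partial P(x).\tag{2}$$

Here $F:\mathcal E\to\mathcal E^*$ is monotone and $L$-Lipschitz, and $\|x\|\le R$ on $\operatorname{dom}P$. As in [26], the error of $y$ is

$$e(y):=\sup_{x\in\operatorname{dom}P}\{G(x,y)+P(y)-P(x)\},\qquad G(x,y)=\langle F(x),y-x\rangle .$$

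If $F=(\nabla_u\phi,-\nabla_v\phi)$ for a convex-concave $\phi$, we may instead take $G((u,v),(\bar u,\bar v))=\phi(\bar u,v)-\phi(u,\bar v)$, which gives the duality gap. In both cases $G(x,\cdot)$ is convex and $G(x,y)\le\langle F(y),y-x\rangle$. The two choices agree when $\phi$ is affine in each variable.

Call the norm **$K$-regular** if there is a differentiable $h$ whose Bregman distance $D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies

$$D(x,y)\ge\tfrac12\|x-y\|^2,\qquad D(x,0)\le\tfrac{K^2}2\|x\|^2\qquad\forall x,y.\tag{3}$$

Closely related constants appear in [2, 12]. Call the norm **$K$-Euclidean** if $|x|\le\|x\|\le K|x|$ for some inner-product norm $|\cdot|$. Then (3) holds with $h=K^2|\cdot|^2/2$. Given $h$, the methods of Nesterov [21, 22] and Nemirovski [20], in the form given by Tseng [26, Corollary 1, Proposition 4], reach in $N$ iterations the errors

$$\frac{2K^2LR^2}{(N+1)^2}\ \text{ for (1)},\qquad\frac{K^2LR^2}{2N}\ \text{ for (2)}.\tag{4}$$

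The accelerated methods in [14, 22] solve two subproblems per iteration. One has a Bregman proximal term and the other has the term $\frac L2\|x-y\|^2$. A theme of [26] is that the second subproblem can be removed. Algorithm 2 of [26], which is essentially FISTA [5], removes the first instead, but it is analyzed only in Hilbert space. That paper ends by asking which other proximity functions can be used.

We study the most immediate candidate, the squared norm. Can some scheme, with any amount of memory and extrapolation, keep the rates (4) using only subproblems of the second kind?

To make this precise, let $J=\partial(\frac12\|\cdot\|^2)$ and $J_*=\partial(\frac12\|\cdot\|_*^2)$. We allow three kinds of oracle call.

- **(O1)** Given $y\in\mathcal E$, return $f(y)$ and $\nabla f(y)$, or return $F(y)$.
- **(O2)** Given $w\in\mathcal E$, $s\in\mathcal E^*$, $t>0$ and $Q\in\{0,P\}$, return a *norm step* $x^+$ and a multiplier $\gamma$ with
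$$x^+\in\arg\min_x\Big\{\langle s,x\rangle+Q(x)+\frac t2\|x-w\|^2\Big\},\qquad\gamma\in(s+\partial Q(x^+))\cap tJ(w-x^+).$$
- **(O3)** Given $x\in\mathcal E$, return an element of $J(x)$.

A **norm-only method** is a method of either of the following two types.

- A *span method* takes each vector argument, and its output, in the linear span of the vectors returned so far. It takes each covector argument in the span of the covectors returned so far. Both spans are initially $\{0\}$. The coefficients may be random and may use complete knowledge of the problem and the norm.
- A *black-box method* is any deterministic procedure that knows $\dim\mathcal E,L,R,K,N$ and learns about the problem and the norm only from the calls.

For example, take Algorithms 1–4 of [26], started at $0$ and with $X_k=\mathcal E$. They become span methods, for any stepsizes and momentum, when $h$ is a multiple of $\|\cdot\|^2$ or $D(x,y)$ is replaced by $\frac12\|x-y\|^2$.

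Fix $K>1$ and set

$$\nu:=\frac2\pi\arcsin\frac1K,\qquad\rho:=\sqrt{1-K^{-2}}=\cos\frac{\pi\nu}2 .$$

We prove the following about the best worst-case error of norm-only methods with $N$ calls. The worst case is over all dimensions, and constants may depend on $K$.

**(a)** Over $K$-Euclidean norms, the error is $\Theta(LR^2/N^{1+\nu})$ for (1) and $\Theta(LR^2/N^{\nu})$ for (2).

**(b)** Over $K$-regular norms, the errors $O(LR^2/N^{1+\mu})$ and $O(LR^2/N^\mu)$ are attainable for $\mu=1/\lceil16K^2\rceil$. Neither is attainable for any $\mu>\min\{\nu,972/K^2\}$.

See Corollaries 1 and 2. Thus $K$, which affects only the constants in (4), moves into the exponent when $h$ is unavailable. For (1), a distortion of one percent lowers the optimal exponent from $2$ to about $1.91$, and $K=\sqrt2$ lowers it to $3/2$. For large $K$ the gain in the exponent has order $1/K$ in (a), but only $1/K^2$ in (b).

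The roles of the two subproblems are discussed by Allen-Zhu and Orecchia [1], and the choice of $h$ for a given norm is studied in [2]. The lower bounds in [8, 19, 21, 23] apply to methods that know the geometry, so they cannot exceed (4). Recent work on mismatched geometries [15, 17] also treats the geometry as known. Sparsity gives lower bounds for greedy methods in the 1-norm [10], but there $K$ grows with the dimension. We know of no earlier lower bound that separates norm-only methods from (4) for fixed $K$.

In case (a), $J_*(s)$ approximates $s$ with relative error $\rho$. This connects our problem with inexact gradients [6, 27], and with the result of Knyazev and Lashuk [13] that variable preconditioning can reduce conjugate gradients to steepest descent. Those results do not answer our question. Here gradients are exact, all answers come from one fixed norm, and $J_*$ may be applied to any combination of gradients. In case (b), a nearby Euclidean norm need not exist.

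## 2 Basic properties of norm steps

Recall that $s\in J(x)$ and $x\in J_*(s)$ are both equivalent to $\langle s,x\rangle=\|x\|^2=\|s\|_*^2$. The multiplier in (O2) exists by the optimality condition, and it satisfies

$$\|\gamma\|_*=t\|w-x^+\|,\qquad\langle\gamma,w-x^+\rangle=t\|w-x^+\|^2.\tag{5}$$

With $w=0$, $t=1$ and $Q=0$, we have $-x^+\in J_*(s)$. So one call evaluates $J_*$.

**Property 1** *Let the norm be $K$-Euclidean, and identify $\mathcal E^*$ with $\mathcal E$ through the inner product of $|\cdot|$. Then $|s|/K\le\|s\|_*\le|s|$, and $|s-w|\le\rho|s|$ for all $w\in J_*(s)$.*

**Proof.** The first claim follows by duality. Since $|w|\le\|w\|=\|s\|_*$,
$$|s-w|^2=|s|^2-2\|s\|_*^2+|w|^2\le|s|^2-\|s\|_*^2\le\rho^2|s|^2.\qquad\blacksquare$$

The second property is a standard martingale inequality [12, 24].

**Property 2** *Let the norm be $K$-regular. Let $\varepsilon_1,\dots,\varepsilon_M$ be independent uniform signs, and let $t_j\in\mathcal E^*$ depend only on $\varepsilon_1,\dots,\varepsilon_{j-1}$. Then*
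$$\mathbb E\Big\|\sum_j\varepsilon_jt_j\Big\|_*^2\le K^2\sum_j\mathbb E\|t_j\|_*^2 .$$

**Proof.** Replace $h$ by $D(\cdot,0)$. By (3), its conjugate satisfies $h^*(0)=0$ and $h^*(s)\ge\|s\|_*^2/(2K^2)$. Every $s$ equals $\nabla h(x)$ for some $x$, and then (3) gives $h^*(s+t)\le h^*(s)+\langle t,x\rangle+\frac12\|t\|_*^2$. Averaging over one sign at a time yields $\mathbb Eh^*(\sum_j\varepsilon_jt_j)\le\frac12\sum_j\mathbb E\|t_j\|_*^2$. ∎

## 3 Norm-only methods for convex optimization and monotone variational inequality

We first isolate what is needed in place of the Bregman step. Fix $N\ge1$. An **aggregation rule with parameters $(\mu,C)$** receives $g_0,\dots,g_{N-1}\in\mathcal E^*$ one at a time and produces $d_k\in\mathcal E$ before seeing $g_k$. It uses only linear combinations and at most $N$ evaluations of $J_*$. For every input it must satisfy

$$\sum_{k<N}\langle g_k,d_k\rangle\ \ge\ \frac{\|S\|_*^2}{CN^{1-\mu}}-\sum_{k<N}\|g_k\|_*^2,\qquad S:=\sum_{k<N}g_k.\tag{6}$$

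Let $z_k=-\eta d_k$ with $\eta>0$. Using $-\langle S,x\rangle\le\|S\|_*\|x\|$ and maximizing over $\|S\|_*$, we obtain from (6) that

$$\sum_{k<N}\big(\langle g_k,z_k-x\rangle-\eta\|g_k\|_*^2\big)\le\frac{CN^{1-\mu}}{4\eta}\|x\|^2\qquad\forall x.\tag{7}$$

Rules are constructed in Section 4. Our first method inserts a rule into the usual interpolation scheme [1, 22, 26].

**Algorithm 1** *Let $x_0=0$. For $k=0,\dots,N-1$, let $\theta_k=2/(k+2)$ and*
$$z_k=-\frac{d_k}{4L},\qquad y_k=(1-\theta_k)x_k+\theta_kz_k .$$
*Obtain $(x_{k+1},\gamma_k)$ from (O2) with $(w,s,t,Q)=(y_k,\nabla f(y_k),L,P)$. Pass $g_k=(k+1)\gamma_k$ to the rule.*

Our second method uses the correction step of [25].

**Algorithm 2** *For $k=0,\dots,N-1$, let $z_k=-d_k/(9L)$. Obtain $(y_k,\gamma_k)$ from (O2) with $(w,s,t,Q)=(z_k,F(z_k),2L,P)$. Pass $g_k=\gamma_k+F(y_k)-F(z_k)$ to the rule. At the end, output $\bar y=\frac1N\sum_{k<N}y_k$.*

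**Note 1:** The two algorithms make at most $3N$ and $4N$ calls, respectively. Like FISTA, they may evaluate $\nabla f$ or $F$ outside $\operatorname{dom}P$.

**Proposition 1** *With a rule having parameters $(\mu,C)$, Algorithms 1 and 2 satisfy, respectively,*
$$f^P(x_N)-\min f^P\le\frac{2CLR^2}{N^{1+\mu}},\qquad e(\bar y)\le\frac{9CLR^2}{4N^{\mu}}.$$

**Proof.** Consider Algorithm 1 and any $x\in\operatorname{dom}P$. Smoothness and convexity of $f$, and the inclusion $\gamma_k-\nabla f(y_k)\in\partial P(x_{k+1})$, give
$$\begin{aligned}f(x_{k+1})&\le f(x)+\langle\nabla f(y_k),x_{k+1}-x\rangle+\tfrac L2\|x_{k+1}-y_k\|^2,\\ P(x_{k+1})&\le P(x)+\langle\gamma_k-\nabla f(y_k),x_{k+1}-x\rangle.\end{aligned}$$
Adding these and using (5),
$$f^P(x_{k+1})\le f^P(x)+\langle\gamma_k,y_k-x\rangle-\frac{\|\gamma_k\|_*^2}{2L}.$$
Let $\tau_k=k(k+1)/2$, and let $x^*$ be a minimizer with $\|x^*\|\le R$. Apply the last inequality at $x_k$ with weight $\tau_k$ and at $x^*$ with weight $k+1$. Since $\tau_{k+1}y_k=\tau_kx_k+(k+1)z_k$ and $\tau_{k+1}\ge(k+1)^2/2$,
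$$\tau_{k+1}\big(f^P(x_{k+1})-f^P(x^*)\big)\le\tau_k\big(f^P(x_k)-f^P(x^*)\big)+\langle g_k,z_k-x^*\rangle-\frac{\|g_k\|_*^2}{4L}.$$
Summing and applying (7) with $\eta=1/(4L)$ proves the first bound.

For Algorithm 2, let $\delta=\|z_k-y_k\|$. By (5) and Lipschitz continuity, $\langle g_k,z_k-y_k\rangle\ge L\delta^2$ and $\|g_k\|_*\le3L\delta$. Also $g_k-F(y_k)\in\partial P(y_k)$. Hence, for $x\in\operatorname{dom}P$,
$$G(x,y_k)+P(y_k)-P(x)\le\langle g_k,y_k-x\rangle\le\langle g_k,z_k-x\rangle-\frac{\|g_k\|_*^2}{9L}.$$
Average over $k$, use the convexity of $G(x,\cdot)+P$, and apply (7) with $\eta=1/(9L)$. ∎

## 4 Two ∞-memory aggregation rules

Both rules have coefficients that depend only on $K$ and $N$. The inner product and the function $h$ occur only in the proofs.

For the first rule, let $r=1-1/N$ and write $a(\zeta):=(1-r\zeta)^{-\nu/2}=\sum_{j\ge0}a_j\zeta^j$. The $a_j$ are damped weights for fractional summation of order $\nu/2$; see [16]. We apply this summation once before $J_*$ and once after it:

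$$u_k=\sum_{i\le k}a_{k-i}g_i,\qquad w_k\in J_*(u_k),\qquad d_k=\frac1{4K^2}\sum_{i<k}a_{k-1-i}w_i.\tag{8}$$

Below, $\oint$ denotes the mean over the circle $|\zeta|=1$, and $\hat g(\zeta)=\sum_kg_k\zeta^k$ for any sequence $g$.

**Proposition 2** *For a $K$-Euclidean norm, (8) is an aggregation rule with parameters $(\nu,12K^2/\nu^2)$.*

**Proof.** Identify $\mathcal E^*$ with $\mathcal E$ as in Property 1. Put $g_k=0$ for $k\ge N$ and continue (8) for all $k$. The errors $\epsilon_k=u_k-w_k$ satisfy $|\epsilon_k|\le\rho|u_k|$. By Parseval's identity,
$$\oint|\hat\epsilon|^2\le\rho^2\oint|a|^2|\hat g|^2 .$$
Since $4K^2\hat d=\zeta a(a\hat g-\hat\epsilon)$, Parseval's identity and the Cauchy–Schwarz inequality give

$$4K^2\sum_k\langle g_k,d_k\rangle\ge\oint\big(\operatorname{Re}(\zeta a^2)-\rho|a|^2\big)|\hat g|^2.\tag{9}$$

Write $\xi=1-r\zeta=|\xi|e^{i\varphi}$, so that $a^2=\xi^{-\nu}$. We have $|\varphi|<\pi/2$ and $1/N\le\operatorname{Re}\xi\le|\xi|\le2$. Also $|1-\zeta|\le|\xi|+1/N\le2|\xi|$, and so $|(1-\zeta)a^2|\le4$. The inequality $\sin\nu t\ge\nu\sin t$ on $[0,\pi/2]$ gives
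$$\cos\nu\varphi-\rho=\int_{|\varphi|}^{\pi/2}\nu\sin\nu t\,dt\ge\nu^2\cos\varphi .$$
Therefore

$$\operatorname{Re}(\zeta a^2)-\rho|a|^2\ge\nu^2|\xi|^{1-\nu}\frac{\operatorname{Re}\xi}{|\xi|^2}-4\ge\frac{\nu^2N^{\nu-2}}{|\xi|^2}-4.\tag{10}$$

Let $\hat v=\hat g/\xi$, that is, $v_k=rv_{k-1}+g_k$ with $v_{-1}=0$. Then
$$S=v_{N-1}+\frac1N\sum_{k\le N-2}v_k,\qquad\oint|\hat v|^2=\frac{|v_{N-1}|^2}{1-r^2}+\sum_{k\le N-2}|v_k|^2 .$$
By Cauchy–Schwarz,
$$|S|^2\le\Big(1-r^2+\frac{N-1}{N^2}\Big)\oint|\hat v|^2\le\frac3N\oint|\hat v|^2 .$$
Combining this with (9) and (10) yields
$$4K^2\sum_k\langle g_k,d_k\rangle\ge\frac{\nu^2|S|^2}{3N^{1-\nu}}-4\sum_k|g_k|^2 .$$
Since $|S|\ge\|S\|_*$ and $|g_k|\le K\|g_k\|_*$, this proves (6). ∎

For $K$-regular norms Parseval's identity is unavailable. Instead we form a combination $u$ of past inputs and a combination $v$ of future inputs whose difference is a martingale. Property 2 makes $u-v$ small, so $J_*(u)$ predicts $v$. Let
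$$M=\lceil16K^2\rceil,\qquad m=2^M.$$

**Lemma 1** *Let the norm be $K$-regular. Given $s_0,\dots,s_{m-1}\in\mathcal E^*$ one at a time, one can compute $\Phi_i\in\mathcal E$ before seeing $s_i$, with $\Phi_0=0$, so that*
$$\frac1m\sum_i\langle s_i,\Phi_i\rangle\ge\Big\|\frac1m\sum_is_i\Big\|_*^2-\frac1{2m}\sum_i\|s_i\|_*^2.\tag{11}$$
*The computation uses linear combinations and at most $2m^2$ evaluations of $J_*$.*

**Proof.** Put $s_i=0$ for $i\notin\{0,\dots,m-1\}$. Let $\mathbb E$ denote the average over the $2m^2$ pairs $(\varepsilon,c)\in\{\pm1\}^M\times\{-m,\dots,m-1\}$. For each pair define a binary search path by
$$i_1=c+m/2,\qquad i_{j+1}=i_j+\varepsilon_j2^{M-j-1}\quad(j=1,\dots,M).$$
For $j\le M$, the number $i_j-c$ is an integer in $[1,m-1]$ determined by $\varepsilon_1,\dots,\varepsilon_{j-1}$, and $i_{M+1}-i_j$ has sign $\varepsilon_j$. Let
$$u=\frac4M\sum_{j:\,\varepsilon_j=1}s_{i_j},\qquad v=\frac4M\sum_{j:\,\varepsilon_j=-1}s_{i_j},\qquad w\in J_*(u),$$
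and
$$\Phi_i=\frac{8m}M\,\mathbb E\big[\#\{j\le M:\varepsilon_j=-1,\ i_j=i\}\,w\big].$$
The indices in $u$ are less than $i_{M+1}$ and those in $v$ are greater. Thus $\Phi_i$ depends only on $s_0,\dots,s_{i-1}$, and $\Phi_0=0$. Each $w$ is computed once, when it is first needed.

The left side of (11) equals $2\,\mathbb E\langle v,w\rangle$, and
$$2\langle v,w\rangle\ge2\|u\|_*^2-2\|u-v\|_*\|u\|_*\ge\|u\|_*^2-\|u-v\|_*^2 .$$
For fixed $\varepsilon$ and $j\le M$, as $c$ varies, $i_j$ takes each value in $\{0,\dots,m-1\}$ exactly once. Hence
$$\mathbb Eu=\frac1m\sum_is_i,\qquad\mathbb E\|s_{i_j}\|_*^2=\frac1{2m}\sum_i\|s_i\|_*^2 .$$
By Jensen's inequality, $\mathbb E\|u\|_*^2\ge\|\mathbb Eu\|_*^2$. Finally $u-v=\frac4M\sum_j\varepsilon_js_{i_j}$, so Property 2, applied for each $c$, gives
$$\mathbb E\|u-v\|_*^2\le\frac{16K^2}M\cdot\frac1{2m}\sum_i\|s_i\|_*^2 .$$
Since $M\ge16K^2$, (11) follows. ∎

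**Proposition 3** *For $K$-regular norms there is a deterministic aggregation rule with parameters $(1/M,4^{M+1})$.*

**Proof.** Let $\Lambda=4m^2=4^{M+1}$. Let $T\ge0$ be the least integer with $N':=\Lambda m^T\ge N$. Then $N'\le\Lambda N$. Put $g_k=0$ for $N\le k<N'$.

For $\ell=0,\dots,T$, divide $\{0,\dots,N'-1\}$ into consecutive blocks of length $\Lambda m^\ell$, called blocks of level $\ell$. The *mean* of a block is the average of $g_k$ over it. Let $\sigma_\ell^2$ be the average of the squared dual norms of the means at level $\ell$.

In each block of level $\ell+1$, apply Lemma 1 to the means of its $m$ sub-blocks of level $\ell$. Set $d_k^{(\ell)}=\Phi_i$ for all $k$ in the $i$th sub-block. This vector depends only on $g_0,\dots,g_{k-1}$. Averaging (11) over the blocks gives
$$\frac1{N'}\sum_k\langle g_k,d_k^{(\ell)}\rangle\ge\sigma_{\ell+1}^2-\frac12\sigma_\ell^2 .$$
Let $d_k=\sum_{\ell<T}2^{\ell+1}d_k^{(\ell)}$. The inequalities telescope, and
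$$\sum_k\langle g_k,d_k\rangle\ge N'(2^T\sigma_T^2-\sigma_0^2)\ge\frac{2^T}{N'}\|S\|_*^2-\sum_k\|g_k\|_*^2 .$$
Since $N'/2^T=\Lambda^{1/M}(N')^{1-1/M}\le\Lambda N^{1-1/M}$, this proves (6).

A block needs no evaluation of $J_*$ until its first sub-block is complete. Within $N$ steps this happens for at most $\sum_{\ell\ge0}N/(\Lambda m^\ell)\le2N/\Lambda$ blocks. So the rule makes at most $4m^2N/\Lambda=N$ evaluations. ∎

Propositions 1–3 give our upper bounds.

**Corollary 1** *With the above rules, Algorithms 1 and 2 are both span methods and black-box methods. After $N$ iterations, using at most $4N$ calls, their errors are at most*

*(a) $\dfrac{24K^2LR^2}{\nu^2N^{1+\nu}}$ and $\dfrac{27K^2LR^2}{\nu^2N^{\nu}}$, respectively, for every $K$-Euclidean norm;*

*(b) $\dfrac{8\cdot4^{M}LR^2}{N^{1+1/M}}$ and $\dfrac{9\cdot4^{M}LR^2}{N^{1/M}}$, respectively, for every $K$-regular norm.*

## 5 Lower bounds from monotone bases

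Let $\Pi_k:\mathbb R^n\to\mathbb R^n$ keep the first $k$ coordinates and set the others to zero, and let $V_k$ be its range. A norm on $\mathbb R^n$ is *monotone* if $\|\Pi_kx\|\le\|x\|$ for all $k$ and $x$. Since $\Pi_k$ is symmetric, the dual norm is then monotone too.

The next lemma lets us make every oracle answer unique, so that our bounds do not depend on how ties are broken.

**Lemma 2** *For any monotone norm $\|\cdot\|_0$ and any $\epsilon>0$, there is a smooth, strictly convex, monotone norm with $\|x\|_0\le\|x\|\le(1+\epsilon)\|x\|_0$.*

**Proof.** Add $\delta\|\cdot\|_2^2$ to the squared norm and pass to the dual norm. The result is smooth and monotone. Adding $\delta\|\cdot\|_2^2$ to its square makes it strictly convex as well, and dualizing again preserves these three properties. As $\delta\to0$, the ratio of the final norm to $\|\cdot\|_0$ tends uniformly to one. Take $\delta$ small and rescale. ∎

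For $x\in\mathbb R^n$, put $x_0=x_{n+1}=0$ and $(\Delta x)_j=x_j-x_{j-1}$ for $j=1,\dots,n+1$. Let $b(u,v)=\sum_{j\le n}v_j(\Delta u)_j$, and let $\mathbf 1$ be the vector of ones.

We use the classical chain problems [21, 23] and a resisting oracle in the style of [19]. The rotations of the classical argument are replaced by general linear maps.

**Proposition 4** *Let $n=4N+3$. Suppose a smooth, strictly convex, monotone norm on $\mathbb R^n$ satisfies*
$$\|\Delta x\|_2^2\le A\|x\|^2,\qquad|b(u,v)|\le A\|u\|\|v\|,\qquad\|\mathbf 1\|^2\le B\tag{12}$$
*for all $x,u,v$. Let $X=(\mathbb R^n,\|\cdot\|)$ and $L,R>0$.*

*(a) Every norm-only method for (1) with at most $N$ calls has error at least $LR^2/(8AB(N+1))$ on some instance with $f$ quadratic and $P=0$, in a space isometric to $X$.*

*(b) Every norm-only method for (2) with at most $N$ calls has error at least $LR^2/(2AB)$ on some bilinear saddle problem over two balls, in a space isometric to $X\times X$ with norm $(\|u\|^2+\|v\|^2)^{1/2}$.*

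**Proof.** *The instances.* For (a), let $\lambda=R/\sqrt B$ and
$$f(x)=\frac L{2A}\Big((\lambda-x_1)^2+\sum_{j=1}^{n}(x_j-x_{j+1})^2\Big).$$
Its Hessian form is $\frac LA\langle\Delta x,\Delta y\rangle$, so $\nabla f$ is $L$-Lipschitz by (12). On $V_k$, the bracket is a sum of $k+1$ squares of numbers that add up to $\lambda$. Hence
$$\min_{V_k}f=\frac{L\lambda^2}{2A(k+1)}.$$
The global minimizer is $\frac\lambda{n+1}\sum_{j=1}^n\Pi_j\mathbf 1$, which has norm at most $R$. Every point of $V_{2N+1}$ therefore has at least the error claimed in (a).

For (b), let $\lambda=R/\sqrt{2B}$ and $\phi(u,v)=\frac LA(b(u,v)-\lambda v_1)$. Let $P$ be the indicator of $\{\|u\|\le R/\sqrt2,\ \|v\|\le R/\sqrt2\}$. By (12), $F$ is $L$-Lipschitz and $(\lambda\mathbf 1,-\lambda\mathbf 1)\in\operatorname{dom}P$. If $\bar u\in V_{n-1}$, then
$$e(\bar u,\bar v)\ge\phi(\bar u,-\lambda\mathbf 1)-\phi(\lambda\mathbf 1,\bar v)=\frac LA(\lambda^2-\lambda\bar u_n)=\frac{LR^2}{2AB}.$$
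In the rest of the proof, $\Pi_k$ and $V_k$ are understood factor by factor in case (b).

*Invariance.* Call (O1) maps $V_k$ into $V_{k+1}$.

For (O3), let $x\in V_k$ and $s=J(x)$. Then $\langle\Pi_ks,x\rangle=\|x\|^2$ and $\|\Pi_ks\|_*\le\|x\|$, so $\Pi_ks\in J(x)$. By smoothness, $s=\Pi_ks\in V_k$.

For (O2), let $w,s\in V_k$. Replacing $x$ by $\Pi_kx$ preserves $\langle s,x\rangle$ and increases neither $Q(x)$ nor $\|x-w\|$. By uniqueness $x^+\in V_k$, and then $\gamma=tJ(w-x^+)\in V_k$.

Thus the output of a span method lies in $V_N$. This proves (a) and (b) for span methods.

*Black-box methods.* We transport the instance and its norm by an invertible linear map of $\mathbb R^n$ that is built while the method runs. In case (b) the same map acts on both factors. At each stage we hold vectors $p_1,\dots,p_k$ and covectors $q_1,\dots,q_k$ with $\langle q_i,p_j\rangle=\delta_{ij}$.

If $k<n$, we can add one pair so that a prescribed vector $x$ lies in the span of the $p_j$. Take $p_{k+1}=x-\sum_{i\le k}\langle q_i,x\rangle p_i$. If this is zero, take instead any nonzero vector annihilated by $q_1,\dots,q_k$. In either case $p_{k+1}$ is independent of $p_1,\dots,p_k$, so a matching $q_{k+1}$ exists. By symmetry, one added pair can also absorb a prescribed covector.

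Before answering a call, we absorb its arguments. For (O1) we add one more pair. We then answer from the above instance, using the $p_j$ and $q_j$ as coordinate bases. By invariance, the answer involves only pairs already chosen. It is therefore correct for every completion of these pairs to dual bases.

Finally we absorb the output and complete the bases. Before completion, case (a) uses at most two pairs per call and one for the output, so the output has coordinates in $V_{2N+1}$. Case (b) uses at most four pairs per call and two for the output, so the output has coordinates in $V_{4N+2}=V_{n-1}$. ∎

## 6 Two hard norms

For the Euclidean norm, $AB$ in (12) has order $n$. We now construct monotone norms for which it is polynomially smaller. That power laws govern such quantities in uniformly convex spaces goes back to [7, 11].

The first construction uses Babenko's weighted trigonometric basis [3]. Its basis constant is bounded by the argument of Helson and Szegő [9].

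**Lemma 3** *For every $K>1$ and $n\ge1$, there is a smooth, strictly convex, monotone, $K$-Euclidean norm on $\mathbb R^n$ satisfying (12) with $A=4$ and $B=4n^\nu/\nu$.*

**Proof.** Let $\alpha=1-\nu$, so that $\cos(\pi\alpha/2)=1/K$. Define an inner product, with norm $|\cdot|$, by
$$(x,y)=\oint\overline{\hat x}\,\hat y\,|1-\zeta|^\alpha .$$
Suppose $x\in V_k$ and $\Pi_ky=0$, with $x,y\neq0$. On the circle, $\overline{\hat x}\hat y$ is a polynomial in $\zeta$ with no constant term. Since $(1-\zeta)^\alpha$ is analytic in the disc and continuous on its closure, $\oint\overline{\hat x}\hat y(1-\zeta)^\alpha=0$.

For $\zeta\neq1$, the argument $\psi$ of $(1-\zeta)^\alpha$ satisfies $|\psi|<\pi\alpha/2$. Hence
$$|1-e^{i\psi}/K|^2=1-\frac{2\cos\psi}K+\frac1{K^2}<\rho^2 .$$
It follows that
$$|(x,y)|=\Big|\oint\overline{\hat x}\hat y\,\Big(|1-\zeta|^\alpha-\frac{(1-\zeta)^\alpha}K\Big)\Big|<\rho|x||y| ,$$
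and so $|x+y|^2>(1-\rho^2)|x|^2=|x|^2/K^2$. Thus $|\Pi_kz|<K|z|$ for every $z\ne0$.

The norm $\|z\|_0=\max_k|\Pi_kz|$ is monotone. By compactness, $|z|\le\|z\|_0\le K'|z|$ for some $K'<K$. Apply Lemma 2 with $1+\epsilon\le\min\{K/K',2/\sqrt\pi\}$. The resulting norm is $K$-Euclidean.

It remains to check (12). Since $|1-\zeta|\le2$,
$$\|\Delta x\|_2^2=\oint|1-\zeta|^2|\hat x|^2\le4|x|^2,\qquad|b(u,v)|\le\oint|1-\zeta||\hat u||\hat v|\le2|u||v|.$$
For $0<\omega\le\pi$ we have $|\sum_{l=1}^je^{il\omega}|\le\min\{j,\pi/\omega\}$. Therefore
$$|\Pi_j\mathbf 1|^2\le\frac1\pi\int_0^\infty\min\Big\{j^2,\frac{\pi^2}{\omega^2}\Big\}\omega^\alpha d\omega=\frac{2\pi^\alpha}{1+\alpha}\cdot\frac{j^\nu}\nu\le\frac{\pi j^\nu}\nu .$$
The last step uses the convexity of $\pi^\alpha/(1+\alpha)$ on $[0,1]$. Hence $\|\mathbf 1\|^2\le4n^\nu/\nu$. ∎

The second construction uses a fractional Sobolev norm close to total variation. The estimate (13) below is a fractional Hardy inequality of the type in [18]. We prove it because we need an absolute constant.

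**Lemma 4** *Let $K^2\ge972$ and $\beta=324/K^2$. For every $n\ge1$, there is a smooth, strictly convex, monotone, $K$-regular norm on $\mathbb R^n$ satisfying (12) with $A=n^\beta$ and $B=10n^{2\beta}$.*

**Proof.** Note that $\beta\le1/3$, and let $p=1+\beta$. Identify $x$ with the function on $\mathbb R$ that equals $x_j$ on $(j-1,j]$ and vanishes outside $(0,n]$. Define a norm $[\,\cdot\,]$ by
$$[x]^p=\beta\iint_{s<t}\frac{|x(s)-x(t)|^p}{(t-s)^{2-\beta}}\,ds\,dt=\beta\int_0^\infty\|x(\cdot+\tau)-x\|_{L_p}^p\,\tau^{\beta-2}d\tau .$$
For $\tau\le1$ we have $\|x(\cdot+\tau)-x\|_{L_p}^p=\tau\|\Delta x\|_p^p$. So the integral is finite, and $[x]\ge\|\Delta x\|_p$. Also
$$[\Pi_j\mathbf 1]^p=2\beta\int_0^\infty\min\{\tau,j\}\tau^{\beta-2}d\tau=\frac{2j^\beta}{1-\beta}\le3j^\beta .$$

Next we bound $\Pi_k$. Let $y(s)=x(k-s)$ for $s>0$, and put
$$H(y)^p=\int_0^\infty|y(s)|^ps^{\beta-1}ds,\qquad I=\iint_{0<s<t}\frac{|y(s)-y(t)|^p}{(t-s)^{2-\beta}}\,ds\,dt .$$
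Then $\beta I\le[x]^p$ and $[\Pi_kx]^p=\beta I+\beta H(y)^p/(1-\beta)$.

We have $H(y(\lambda\,\cdot))=\lambda^{-\beta/p}H(y)$. Substituting $t=\lambda s$ and using the triangle inequality for $H$ gives
$$I=\int_1^\infty\frac{H(y-y(\lambda\,\cdot))^p}{(\lambda-1)^{2-\beta}}d\lambda\ge H(y)^p\int_1^2\frac{(1-\lambda^{-\beta/p})^p}{(\lambda-1)^{2-\beta}}d\lambda .$$
By concavity, for $1\le\lambda\le2$,
$$1-\lambda^{-\beta/p}\ge(1-2^{-\beta/p})(\lambda-1)\ge\frac\beta{2p}(\lambda-1).$$
Since $p+\beta-1=2\beta$, we obtain

$$I\ge\frac{\beta^\beta}{2(2p)^p}H(y)^p\ge\frac{e^{-1/e}}{2(8/3)^{4/3}}H(y)^p\ge\frac{H(y)^p}{11}.\tag{13}$$

Hence $[\Pi_kx]^p\le17.5\,[x]^p$, and so $[\Pi_kx]\le17.5\,[x]$. Apply Lemma 2 to $\|x\|_0=\max_k[\Pi_kx]$ with $1+\epsilon=18/17.5$. The resulting norm satisfies
$$[x]\le\|x\|\le18[x],\qquad\|\mathbf 1\|^2\le10n^{2\beta}.$$

For $1<p\le2$, half the squared norm of any $L_p$ space is differentiable and $(p-1)$-strongly convex with respect to that norm [4]. The norm $[\,\cdot\,]$ comes from a linear embedding into such a space. Thus $h=K^2[\,\cdot\,]^2/2$ satisfies
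$$D(x,x')\ge\frac{K^2\beta}2[x-x']^2\ge\frac12\|x-x'\|^2,\qquad D(x,0)\le\frac{K^2}2\|x\|^2 ,$$
so the norm is $K$-regular.

Finally, $\|\Delta x\|_2\le\|\Delta x\|_p\le\|x\|$. Also $|v_k|\le\|\Delta\Pi_kv\|_p\le\|v\|$ for each $k$. By Hölder's inequality,
$$|b(u,v)|\le\|\Delta u\|_p\,n^{1-1/p}\|v\|_\infty\le n^\beta\|u\|\|v\| .\qquad\blacksquare$$

Both classes of norms are preserved by linear isometries and by the product in Proposition 4(b). Inserting Lemmas 3 and 4 into Proposition 4, and using $n\le4(N+1)$, gives our lower bounds.

**Corollary 2** *Let $L,R>0$ and $N\ge1$. Consider norm-only methods with at most $N$ calls, in dimension $4N+3$ for (1) and $8N+6$ for (2).*

*(a) If $K>1$, their worst-case errors over $K$-Euclidean norms, and hence over $K$-regular norms, are at least*
$$\frac{\nu LR^2}{512(N+1)^{1+\nu}}\ \text{ for (1)},\qquad\frac{\nu LR^2}{128(N+1)^{\nu}}\ \text{ for (2)}.$$

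*(b) If $K^2\ge972$, their worst-case errors over $K$-regular norms are at least*
$$\frac{LR^2}{320(N+1)^{1+972/K^2}}\ \text{ for (1)},\qquad\frac{LR^2}{80(N+1)^{972/K^2}}\ \text{ for (2)}.$$

*These bounds hold already for smooth, strictly convex norms, with (1) an unconstrained quadratic problem and (2) a bilinear saddle problem over two balls.*

If $K^2<972$, then $\nu<1<972/K^2$. So Corollaries 1 and 2 prove statements (a) and (b) of the introduction for every $K>1$.

## 7 Discussions and extensions

Corollary 2 shows that the Hilbert space assumption for Algorithm 2 of [26] cannot be relaxed to closeness to a Hilbert space. For every $K>1$, no choice of stepsizes, momentum or memory gives a dimension-free $O(LR^2/N^2)$ bound over all $K$-Euclidean norms. On the same instances, Algorithms 1 and 3 of [26] attain that rate with a single Bregman step per iteration. The two subproblems of [14, 22] are therefore not interchangeable.

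Our lower bounds concern classes of norms, and particular norms can be easier. For the $p$-norm with $1<p\le2$, a multiple of the squared norm is itself a valid $h$.

Several questions remain. For $K$-regular norms we have determined the gain in the exponent only up to an absolute factor, and the constant in Corollary 1(b) is exponential in $K^2$. What is the exact exponent? Do the lower bounds hold for randomized black-box methods that leave the span? Can the upper bounds be attained when $\nabla f$ and $F$ are available only on $\operatorname{dom}P$?
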